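\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\T}{\mathcal T}
\newcommand{\CC}{\overline C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}

\title{Average performance of the $\ell_p$ approximation\\ using a very redundant dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf AMS class:} 41A45, 41A46, 60D05, 90C26.

\begin{abstract}
Malgouyres and Nikolova showed that the probability for a datum in $\RR^N$ to have a $K$-sparse approximation at a small tolerance is governed by a constant $\CC_K$. For a random dictionary of $M$ atoms, this constant has order $M^K$. We ask how much of it survives when $\ell_0$ is replaced by $\ell_p$, $0<p<1$, and the nonconvex problem is solved exactly.

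For independent uniform unit atoms and arbitrary fidelity and data norms, the expected constant of the $\ell_p$ model is equivalent, as $M\to\infty$, to an explicit multiple of
\[M^{(N-K)\sigma_K(p)},\qquad \sigma_K(p)=\sum_{k=1}^K\frac1{N-k+(k-1)p/2}.\]
The reason is that, on any dense dictionary, global $\ell_p$ minimizers obey a greedy selection rule. The same exponent at $p=2$ describes Orthogonal Matching Pursuit. At $p=0$ it describes Orthogonal Least Squares, and not $\ell_0$. Hence for $K\geq2$ this greedy algorithm beats exact $\ell_p$ minimization by a power of $M$, for every fixed $p$. To match $\ell_0$ one must let $p$ vanish with $M$, and we find the sharp threshold for $p\log M$.
\end{abstract}

\section{Introduction}
\subsection{The problem under consideration}

Let $N\geq2$, and let $\psi_1,\dots,\psi_M$ be Euclidean unit vectors spanning $\RR^N$, called atoms. Fix a norm $\|.\|$ with unit ball $B$, and a tolerance $\tau>0$. For a datum $d\in\RR^N$ and $0<p<1$, consider
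\[(\mathcal P^p_d):\qquad \text{minimize }\sum_i|\lambda_i|^p\quad\text{subject to}\quad\Big\|\sum_i\lambda_i\psi_i-d\Big\|\leq\tau .\]
We write $\val_p(d)$ for the least number of non-zero coefficients of a global solution. Minimizing the number of non-zero coefficients itself defines $\val_0(d)$.

Malgouyres and Nikolova \cite{MN} evaluate the $\ell_0$ model on data uniformly distributed in the unit ball $D$ of a second norm. Suppose that the dictionary is in general position, meaning that any $N$ atoms are independent. Let $\T_J$ be the span of $(\psi_j)_{j\in J}$. For $1\leq K\leq N-1$, their asymptotic formula as $\tau\to0$ is
\begin{gather}
\LL^N\{d\in D:\val_0(d)\leq K\}=\CC_K\,\tau^{N-K}+o(\tau^{N-K}),\nonumber\\
\CC_K=\sum_{\#J=K}\LL^{N-K}\big(P_{\T_J^\perp}B\big)\,\LL^K\big(\T_J\cap D\big).\label{CK}
\end{gather}
They stress that every subspace $\T_J$ contributes to $\CC_K$ with its entire section $\T_J\cap D$, and that other models might lack this property. It is this property that turns $M$ atoms into a gain of order $M^K$.

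The usual continuous substitute for $\ell_0$ is $\ell_p$ with $p$ small. Our question is the following.
\begin{quote}\it
Which fraction of $\CC_K$ does exact $\ell_p$ minimization retain when the dictionary grows, and how small must $p$ be to retain all of it?
\end{quote}

\subsection{Our contribution}

The dimension $N$ is fixed throughout. A \emph{random dictionary} has independent atoms, uniform on the Euclidean sphere. Put
\begin{equation}\label{sigma}
\beta_k(p)=\frac1{N-k+(k-1)p/2},\qquad\sigma_K(p)=\sum_{k=1}^K\beta_k(p),\qquad\sigma_0(p)=0 .
\end{equation}
\begin{itemize}
\item The $\ell_p$ model satisfies \eqref{CK} with a constant $\CC^{\,p}_K\leq\CC_K$ (Proposition \ref{const}).

\item On every sufficiently dense dictionary, the atoms of a global minimizer are selected one after the other by an explicit score, up to a factor $1+\eps$ (Theorem \ref{greedy}). This deterministic statement is the core of the paper.

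\item For a random dictionary we obtain an equivalent of $\EE\,\CC^{\,p}_K$, including its constant (Theorem \ref{main}). We also treat Orthogonal Matching Pursuit (OMP) and Orthogonal Least Squares (OLS) in Theorem \ref{algos}. The orders of magnitude are
\[\begin{array}{c|c|c|c}
\text{OMP}&\ell_p,\ 0<p<1&\text{OLS}&\ell_0\\ \hline
\rule{0pt}{13pt}M^{(N-K)\sigma_K(2)}&M^{(N-K)\sigma_K(p)}&M^{(N-K)\sigma_K(0)}&M^K
\end{array}\]
For $2\leq K\leq N-1$ the exponents increase strictly from left to right. The expected sparsity is governed by $K=N-1$. There $\ell_0$ gains $M^{N-1}$, whereas $\ell_{1/2}$ gains less than $M^{1.85}$ in every dimension.

\item The exponents do not come from letting $\tau\to0$ first. The tolerance at which $\ell_p$ solutions become $K$-sparse with high probability is $M^{-\sigma_K(p)+o(1)}$ (Theorem \ref{tol}).

\item Let $p\to0$ with $p\log M\to c$, and let $K\geq2$. The retained fraction tends to $1$ if $K<\sum_{k=0}^{N-1}e^{-c\sigma_k(0)}$, and to $0$ under the opposite strict inequality (Theorem \ref{window}).
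\end{itemize}

\subsection{Relation to other evaluations of performance}

The performance criterion, and the parametrization of data by cylinders around the $\T_J$, come from \cite{MN}. That paper proposes the analysis of OMP as future work. A related analysis of Basis Pursuit is in \cite{Mal}.

Most work on $\ell_p$ concerns exact recovery. For a fixed linear system, $\ell_p$ minimizers are sparsest once $p$ is small enough \cite{FM,PYL}. Chartrand and Staneva \cite{CS} proved that $C_1K+pC_2K\log(M/K)$ Gaussian measurements suffice to recover all $K$-sparse vectors. Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} proved, by a volume argument, that this order is necessary. Wang, Xu and Tang \cite{WXT} study thresholds when $K$, $N$ and $M$ are proportional.

The role of the product $p\log M$ is thus known from \cite{CS,FPRU}, up to constants and for uniform recovery. Theorem \ref{window} gives the exact threshold for typical data in each dimension. Theorems \ref{greedy} and \ref{main} describe the minimizers, and the exact asymptotic probability of recovery, in a regime where those guarantees fail. We know of no earlier result of this kind. Note that $\ell_p$ minimization is NP-hard when $N$ is part of the input \cite{GJY}.

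OMP and OLS go back to \cite{PRK} and \cite{CBL}. Their recovery conditions are compared in \cite{SGIH}, and an average case analysis of OMP under incoherence is given in \cite{Sch}. Nakanishi-Ohno et al.\ \cite{NOOK} compare $\ell_0$ and $\ell_1$ approximation in random dictionaries by the replica method. They observe numerically that OMP outperforms $\ell_1$.

\subsection{Notations}

We write $|.|$ for the Euclidean norm, $P_V$ for the orthogonal projection onto $V$, and $\LL^k$ for the $k$-dimensional Lebesgue measure. The Euclidean unit ball of $\RR^n$ has volume $\alpha(n)$, with $\alpha(0)=1$, and its boundary has area $\omega_n=n\alpha(n)$. We always assume $1\leq K\leq N-1$. Except in Section \ref{secwindow}, $p\in(0,1)$ is fixed and we omit it from $\beta_k$ and $\sigma_K$.

The vectors $\pm\psi_i$ are the \emph{signed atoms}. A dictionary is \emph{$\delta$-dense} if every unit vector is within distance $\delta$ of a signed atom. Covering the sphere by finitely many small caps shows that, for fixed $\delta$, a random dictionary fails to be $\delta$-dense with probability exponentially small in $M$.

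The \emph{cost} of a representation $x=\sum\lambda_i\psi_i$ is $\sum|\lambda_i|^p$. The least cost is denoted by $\Phi(x)$, and representations attaining it are called \emph{minimal}. We use three elementary facts.
\begin{itemize}
\item $\Phi$ is subadditive, $p$-homogeneous and continuous, and $\Phi(x)\geq|x|^p$.
\item Every subsum of a minimal representation is minimal.
\item The atoms of a minimal representation are independent. Otherwise the cost would be strictly concave along a segment of representations centered at it.
\end{itemize}
A solution of $(\mathcal P_d^p)$ is a minimal representation of its approximant $\sum\lambda_i\psi_i$.

\section{Sets of data yielding $K$-sparse solutions of the $\ell_p$ model}

For $\#J=K$, let $R_J$ be the cone of those $x\in\T_J$ whose representation on $J$ is minimal.

\begin{proposition}\label{const}
For a dictionary in general position, as $\tau\to0$,
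\begin{gather*}
\LL^N\{d\in D:\val_p(d)\leq K\}=\CC^{\,p}_K\,\tau^{N-K}+o(\tau^{N-K}),\\
\CC^{\,p}_K=\sum_{\#J=K}\LL^{N-K}\big(P_{\T_J^\perp}B\big)\,\LL^K(R_J\cap D).
\end{gather*}
\end{proposition}

\begin{remark}
Summing over $K$ as in \cite{MN}, the mean of $\val_p$ over $D$ equals $N-\CC^{\,p}_{N-1}\,\tau/\LL^N(D)+o(\tau)$.
\end{remark}

\begin{proof}
\emph{Almost every $x\in R_J$ has only one minimal representation.} A second one would be supported on a basis $L$ that omits some $j\in J$. Let $(l_i)_{i\in L}$ and $(\lambda_i)_{i\in J}$ be the two families of coordinate forms, restricted to $\T_J$. General position gives $l_i(\psi_j)\neq0$ for all $i\in L$. If $K=1$, it follows that $\sum|l_i(x)|^p>|x|^p$ for $x\neq0$, and we are done.

If $K\geq2$, some $l_{i_0}$ is not proportional to $\lambda_j$. Since $l_{i_0}(\psi_j)\neq0$, it is proportional to no $\lambda_i$ at all. Now $p$-th powers of pairwise non-proportional linear forms, positive on an open set, are linearly independent there. Indeed, on a generic line they become multiples of $(1+c_it)^p$ with distinct $c_i$, and their Taylor coefficients form a Vandermonde system. So the analytic function $\sum|l_i|^p-\sum|\lambda_i|^p$ is not identically zero on any chamber cut out by the kernels of the forms. Its zero set is therefore negligible.

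\emph{Passage to the limit.} Let $E_J$ be the closed set of $d\in D$ having a solution supported in $J$. Write $d=x+\tau z$ with $x\in\T_J$ and $z\in\T_J^\perp$. Membership in $E_J$ requires $z\in P_{\T_J^\perp}B$. Fix $(x,z)$ and let $\tau\to0$. By continuity of $\Phi$, every cluster point of solutions is a minimal representation of $x$. Hence, if $x\notin R_J\cap D$, then eventually $d\notin E_J$.

Suppose instead that $x\in R_J$ is interior to $D$, has a unique minimal representation and has $K$ non-zero coefficients. Suppose also that $z$ lies in the relative interior of $P_{\T_J^\perp}B$. Then some $v_0\in\T_J$ satisfies $\|d-v_0\|\leq(1-c)\tau$, where $c>0$ is independent of $\tau$. Given a solution $\lambda$, put
\[v=\sum_{j\in J}\lambda_j\psi_j,\qquad \eps=\sum_{i\notin J}|\lambda_i|.\]
We have $\eps\to0$ and $\|d-v\|\leq\tau+C\eps$. The point
\[v+\frac{C\eps}{C\eps+c\tau}(v_0-v)\in\T_J\]
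is feasible and lies within $O(\eps)$ of $v$. Passing to it adds $O(\eps)$ to the cost on $J$ and saves at least $\eps^p$ outside $J$. Thus $\eps=0$ for small $\tau$, and $d\in E_J$. Moreover $d$ eventually belongs to no other $E_{J'}$, because $x\notin\T_{J'}$. Dominated convergence in $(x,z)$ completes the proof.
\end{proof}

Let the dictionary now be random, and take $J=\{1,\dots,K\}$. We use the linear Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{SW}, written in polar coordinates. It says that, conditionally on $\T_J=U$, the tuple $(\psi_1,\dots,\psi_K)$ has density
\begin{equation}\label{BP}
Q\,\Delta^{N-K},\qquad Q=\prod_{k=1}^K\frac{\omega_{N-k+1}\,\omega_K}{\omega_k\,\omega_N},
\end{equation}
with respect to $K$ independent uniform unit vectors of $U$. Here $\Delta\leq1$ is the volume of the parallelepiped spanned by the tuple.

By rotation invariance, the number
\[\pi_K(p)=\PP(x\in R_J\mid\T_J=U)\]
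is the same for all $U$ and all non-zero $x\in U$. Fubini's theorem gives
\begin{equation}\label{frac}
\EE\,\CC^{\,p}_K=\pi_K(p)\;\EE\,\CC_K .
\end{equation}
The retained fraction $\pi_K(p)$ therefore depends on neither norm. The other factor, $\EE\,\CC_K$, is $\binom MK$ times the mean of $\LL^{N-K}(P_{U^\perp}B)\,\LL^K(U\cap D)$ over all $K$-dimensional subspaces $U$.

\section{On a dense dictionary, $\ell_p$ minimization is greedy}

This section is deterministic. All constants and all $o(1)$ terms are uniform: they depend only on $N$, $p$ and the small parameter in question.

\subsection{Preliminary results}

Given $x\neq0$ and unit vectors $\phi_1,\phi_2,\dots$, let $V_i$ be the span of the first $i$ of them, with $V_0=\{0\}$. Let $\rho_i=|P_{V_i^\perp}x|$. When $\rho_{i-1}>0$, put
\[e_i=\frac{P_{V_{i-1}^\perp}x}{\rho_{i-1}},\qquad W_i=(V_{i-1}+\RR x)^\perp,\qquad b_i=|P_{W_i}\phi_i| .\]
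Thus $\RR^N$ is the orthogonal sum of $V_{i-1}$, $\RR e_i$ and $W_i$.

For $\eta<1$, we call $\phi_1,\dots,\phi_k$ an \emph{$\eta$-chain} for $x$ if $\rho_{i-1}>0$ and $|\phi_i-e_i|\leq\eta$ for all $i\leq k$. Its vectors are then independent. The chain is \emph{complete} if $\rho_k=0$. In an $\eta$-dense dictionary, every $\eta$-chain of signed atoms extends to a complete one.

\begin{lemma}\label{chain}
Let $\phi_1,\dots,\phi_k$ be an $\eta$-chain with $\eta$ small, and write $P_{V_k}x=\sum\nu_i\phi_i$. Then $|\ps{\phi_i}{\phi_j}|\leq\eta$ for $i\neq j$, and
\[b_i\leq\eta,\qquad\rho_i=(1+O(\eta))\,b_i\,\rho_{i-1},\qquad\nu_i=(1+O(\eta))\,\rho_{i-1}.\]
The constants depend only on $N$.
\end{lemma}

\begin{proof}
The first two inequalities hold because $e_i$ is orthogonal to $V_{i-1}$ and to $W_i$. The ratio $\rho_i/\rho_{i-1}$ is the sine of the angle between $e_i$ and $P_{V_{i-1}^\perp}\phi_i$, so it equals $b_i/|P_{V_{i-1}^\perp}\phi_i|$. Finally,
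\[\rho_{i-1}=\ps x{e_i}=\sum_{j\geq i}\nu_j\ps{\phi_j}{e_i}+O(\rho_k),\]
which gives the estimate of $\nu_i$ by downward induction on $i$.
\end{proof}

From now on, a minimal representation is written $x=\sum_{i=1}^n\lambda_i\phi_i$, with signed atoms $\phi_i$ and $\lambda_1\geq\dots\geq\lambda_n>0$.

\begin{lemma}\label{apriori}
For every $\eta\in(0,1)$ there is $\delta>0$ such that, in a $\delta$-dense dictionary, the signed atoms of every minimal representation form a complete $\eta$-chain.
\end{lemma}

\begin{proof}
Let $A$ be the maximum of $\Phi$ on the unit sphere. Subtracting a nearest signed atom gives $A\leq1+\delta^pA$. Hence $A=1+o(1)$ as $\delta\to0$.

For $i<j$, set $t=\lambda_j/\lambda_i\in(0,1]$ and $c=\ps{\phi_i}{\phi_j}$. Since subsums are minimal,
\[1+t^p=\Phi(\phi_i+t\phi_j)\leq A(1+t)^p.\]
As $1+t^p>(1+t)^p$ on $(0,1]$, this forces $t=o(1)$. The decomposition $\phi_i+t\phi_j=(1+tc)\phi_i+t(\phi_j-c\phi_i)$ also gives
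\[1+t^p\leq1+t+At^p(1-c^2)^{p/2}.\]
Subtracting $1$ and dividing by $t^p$ yields $c=o(1)$. Therefore
\[P_{V_{k-1}^\perp}x=P_{V_{k-1}^\perp}\sum_{j\geq k}\lambda_j\phi_j=\lambda_k(\phi_k+o(1)),\]
and $e_k=\phi_k+o(1)$.
\end{proof}

\subsection{The score of an atom}

Let $\phi_1,\dots,\phi_{k-1}$ be an $\eta$-chain for $x$, with $\rho=\rho_{k-1}>0$. Write $V=V_{k-1}$ and $P_Vx=\sum_{i<k}\nu_i\phi_i$. For $v=\sum_{i<k}v_i\phi_i$ with $|v|\leq1/2$, define
\[g(v)=\sum_{i<k}\Big(\frac{\nu_i}\rho-v_i\Big)^p+(1+|v|^2)^{p/2}.\]
The number $\rho^pg(v)$ is what $x$ would cost if an atom were available in the direction of $e_k+v$.

For small $\eta$, Lemma \ref{chain} gives $\nu_i/\rho\geq1/(2\eta)$. The sum in $g$ thus has gradient $O(\eta^{1-p})$ and Hessian $O(\eta^{2-p})$. The last term is strongly convex on the ball, with zero gradient and Hessian $pI$ at the origin. So there is $\eta_0>0$ such that, for $\eta\leq\eta_0$, the function $g$ is uniformly strongly convex and has an interior minimizer $v^*=O(\eta^{1-p})$. We set
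\[a_k=\chi(v^*),\qquad\text{where}\quad\chi(v)=\frac v{\sqrt{1+|v|^2}} .\]
In particular $a_1=0$. We also set $a_k=0$ if $\phi_1,\dots,\phi_{k-1}$ is not an $\eta_0$-chain.

The \emph{score} of a unit vector $\phi$ with $\ps\phi{e_k}\geq0$ is
\begin{equation}\label{score}
S_k(\phi)=\frac p2\,\big|P_{V_{k-1}}\phi-a_k\big|^2+\big|P_{W_k}\phi\big|^p .
\end{equation}
If $\ps\phi{e_k}<0$, we put $S_k(\phi)=S_k(-\phi)$. The function $S_k$ depends only on $x$ and $\phi_1,\dots,\phi_{k-1}$. It has degree $2$ in $k-1$ directions and degree $p$ in $N-k$ directions, which is the origin of \eqref{sigma}.

After an $\eta$-chain, and for $\ps\phi{e_k}\geq0$, the bound $a_k=O(\eta^{1-p})$ gives
\begin{equation}\label{close}
|\phi-e_k|\leq C\big(S_k(\phi)^{1/2}+\eta^{1-p}\big),\qquad S_k(\phi)\leq C\big(|\phi-e_k|^p+\eta^{1-p}\big).
\end{equation}
By induction, a sequence satisfying $\ps{\phi_i}{e_i}\geq0$ and $S_i(\phi_i)\leq s_0$ at every step is an $\eta$-chain, where $\eta\to0$ as $s_0\to0$.

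\begin{lemma}\label{expand}
In the above setting, the following hold.
\begin{itemize}
\item[(i)] If $\phi_1,\dots,\phi_n$ is any complete $\eta$-chain extending $\phi_1,\dots,\phi_{k-1}$, the representation of $x$ on it has cost
\[\rho^p\big[g(v^*)+(1+o(1))\,S_k(\phi_k)\big]\qquad\text{as }\eta\to0 .\]
\item[(ii)] Suppose that $\phi_1,\dots,\phi_{k-1}$ is also an $\eta_0$-chain for $x'$, where $|x'-x|\leq h\rho$ and $h$ is small. Then the score associated with $x'$ equals $S_k(\phi)+O(h^p)$ whenever $\ps\phi{e_k}\geq1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Assertion (i).} Write $x=\sum\lambda_i\phi_i$, $y=\sum_{i\geq k}\lambda_i\phi_i$ and $b=b_k$. By Lemma \ref{chain}, all $\lambda_i$ are positive and
\[\lambda_k=(1+O(\eta))\rho,\qquad y=\lambda_k\phi_k+O(\rho b),\qquad\sum_{i>k}\lambda_i^p=(1+o(1))\rho^pb^p .\]
We have $y=\rho(e_k+v)$ with $v\in V$ and $v=O(\eta)$, and $\lambda_i=\nu_i-\rho v_i$ for $i<k$. Since $|y|^p=\lambda_k^p+O(\rho^pb)$ and $b\leq\eta^{1-p}b^p$, the cost is
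\[\rho^pg(v)+\sum_{i\geq k}\lambda_i^p-|y|^p=\rho^p\big[g(v)+(1+o(1))b^p\big].\]
On the segment $[v,v^*]$, the Hessian of $g$ is $pI+o(1)$ and the differential of $\chi$ is $I+o(1)$. Hence
\[g(v)-g(v^*)=(1+o(1))\,\frac p2\,|\chi(v)-a_k|^2 .\]
Moreover $\chi(v)=P_Vy/|y|=P_V\phi_k+O(b)$. With $r=|P_V\phi_k-a_k|$, the last square is therefore $r^2+O(rb+b^2)$. This error is $O\big(b^{1-p/2}(r^2+b^p)\big)$, which is $o(1)\,S_k(\phi_k)$.

\emph{Assertion (ii).} Replacing $x$ by $x'$ multiplies each $\nu_i/\rho$ by $1+O(h)$, so it changes $\nabla g$ by $O(h)$. By strong convexity, $v^*$ and $a_k$ move by $O(h)$. So do $e_k$ and $P_{W_k}$. The claim follows from \eqref{score}.
\end{proof}

\begin{theorem}\label{greedy}
For every $\eps\in(0,1)$ there is $\delta=\delta(N,p,\eps)>0$ such that the following hold for every $\delta$-dense dictionary and every $x\neq0$.
\begin{itemize}
\item[(i)] The signed atoms $\phi_1,\dots,\phi_n$ of any minimal representation form a complete $\eps$-chain, and
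\[S_k(\phi_k)\leq(1+\eps)\min_iS_k(\psi_i),\qquad k=1,\dots,n.\]
\item[(ii)] Let $\phi_1,\dots,\phi_m$ be signed atoms with $\rho_{k-1}>0$ and $\ps{\phi_k}{e_k}>0$ for all $k\leq m$. Suppose that
\[(1+\eps)S_k(\phi_k)<S_k(\psi_i)\qquad\text{for all }k\leq m\text{ and all }\psi_i\neq\pm\phi_k .\]
Then every minimal representation begins with $\phi_1,\dots,\phi_m$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $\eta\leq\min(\eps,\eta_0)$ so small that the ratio of any two factors $1+o(1)$ in Lemma \ref{expand}(i) is at most $1+\eps$. Take $\eta'$ much smaller than $\eta$. Choose $\delta\leq\eta$ so that minimal representations are $\eta'$-chains, by Lemma \ref{apriori}.

Let $\phi$ be a signed atom with $\ps\phi{e_k}\geq0$. If $|\phi-e_k|>\eta$ and $\eta'$ is small enough, \eqref{close} gives $S_k(\phi)\geq c\eta^2\geq S_k(\phi_k)$. Otherwise $\phi_1,\dots,\phi_{k-1},\phi$ extends to a complete $\eta$-chain of signed atoms, whose cost is at least $\Phi(x)$. Apply Lemma \ref{expand}(i) to both chains. The term $g(v^*)$ is common to them and cancels, leaving $S_k(\phi_k)\leq(1+\eps)S_k(\phi)$. This proves (i).

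For (ii), suppose that a minimal representation begins with $\phi_1,\dots,\phi_{k-1}$. It has a $k$-th term because $\rho_{k-1}>0$. By (i), that term uses $\pm\phi_k$, and the chain condition fixes the sign.
\end{proof}

\section{The constants of a random dictionary}

\subsection{The $\ell_p$ model}

For $1\leq k\leq n\leq N$, put
\[m_k(n)=\frac{k-1}2+\frac{n-k}p,\qquad
w_k(n)=\frac2{\omega_n}\Big(\frac{2\pi}p\Big)^{\frac{k-1}2}\,\frac{\alpha(n-k)\,\Gamma\big(1+\frac{n-k}p\big)}{\Gamma(1+m_k(n))}.\]
Note that $m_k(N)=1/(p\beta_k)$.

\begin{lemma}\label{lens}
Let $\phi_1,\dots,\phi_{k-1}$ be an $\eta$-chain with $\rho_{k-1}>0$. Let $\psi$ be uniform on the unit sphere of an $n$-dimensional subspace containing $V_{k-1}$ and $x$. Then, uniformly as $\eta,s\to0$,
\[\PP(S_k(\psi)\leq s)=(1+o(1))\,w_k(n)\,s^{m_k(n)}.\]
\end{lemma}

\begin{proof}
By \eqref{close}, the level set consists of two antipodal pieces near $\pm e_k$. Projection onto $e_k^\perp$ has Jacobian $1+o(1)$ there. It maps one piece onto a translate of
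\[\big\{(y,z)\in\RR^{k-1}\times\RR^{n-k}:\ \tfrac p2|y|^2+|z|^p\leq s\big\}.\]
By scaling, this set has volume $vs^{m_k(n)}$ for some $v$. Integrating $e^{-p|y|^2/2-|z|^p}$, first by level sets and then as a product, gives
\[v\,\Gamma(1+m_k(n))=(2\pi/p)^{(k-1)/2}\,\alpha(n-k)\,\Gamma\big(1+\tfrac{n-k}p\big).\qedhere\]
\end{proof}

\begin{theorem}\label{main}
Let $0<p<1$, and put $\gamma_k=m_k(K)/m_k(N)=1-(N-K)\beta_k$. As $M\to\infty$,
\[\frac{\EE\,\CC^{\,p}_K}{\EE\,\CC_K}=\pi_K(p)\sim\kappa_K(p)\,M^{(N-K)\sigma_K(p)-K},\]
where, with $Q$ as in \eqref{BP},
\[\kappa_K(p)=K!\,Q\,\prod_{k=1}^K\frac{w_k(K)\,\Gamma(1+\gamma_k)}{w_k(N)^{\gamma_k}} .\]
\end{theorem}

\begin{proof}
For $K=1$ both sides equal $1$, since $\Phi(x)\geq|x|^p$. Let $K\geq2$ and $J=\{1,\dots,K\}$. Condition on $\T_J=U$ and fix a unit vector $x\in U$. Successively choose $\phi_k=\pm\psi_k$ with $\ps{\phi_k}{e_k}>0$, and put $s_k=S_k(\phi_k)$ for $k\leq K$. Almost surely these quantities are defined and $s_k>0$.

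Fix small $\eps$ and $s_0$. For $\Lambda=1\pm\eps$, let $L_k$ be the set of unit vectors of $\RR^N$ with $S_k\leq\Lambda s_k$, and define
\[q(\Lambda)=\PP\Big(\max_{k\leq K}s_k\leq s_0,\ \text{ and }\ \psi_i\notin L_1\cup\dots\cup L_K\ \text{ for all }i>K\Big).\]
Choose $\delta$ so that Theorem \ref{greedy} holds and all scores along minimal representations are at most $s_0$. This is possible by Lemma \ref{apriori} and \eqref{close}.

\emph{Upper bound.} Suppose that the dictionary is $\delta$-dense and $x\in R_J$. By Theorem \ref{greedy}(i), the event defining $q(1-\eps)$ occurs for some ordering of $J$. Hence
\[\pi_K(p)\leq K!\,q(1-\eps)+O(e^{-cM}).\]

\emph{Lower bound.} On the event defining $q(1+\eps)$, the $\phi_k$ form an $\eta$-chain with $\eta$ small. The atoms of $J$ other than $\psi_k$ are then nearly orthogonal to $e_k$, so their scores exceed $2s_0$. Thus the hypothesis of Theorem \ref{greedy}(ii) holds, and $x\in R_J$ if the dictionary is $\delta$-dense. The events corresponding to different orderings of $J$ are disjoint, because each step has a strict winner. Hence
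\[\pi_K(p)\geq K!\,q(1+\eps)-O(e^{-cM}).\]

\emph{Computation of $q$.} Below, $\zeta$ denotes a quantity that tends to $0$ with $\eps$ and $s_0$, uniformly for large $M$. Suppose that $\max s_k\leq s_0$. The density \eqref{BP} then lies between $(1-\zeta)Q$ and $Q$. The sets $L_k$ are disjoint, since they lie near the almost orthogonal axes $\RR e_k$. By Lemma \ref{lens} with $n=N$, the conditional probability that the other $M-K$ atoms avoid them lies between the two products
\[\prod_{k=1}^K\exp\big(-A_k\,s_k^{m_k(N)}\big),\qquad A_k=(1\pm\zeta)Mw_k(N).\]
It remains to integrate over independent uniform $\psi_K,\dots,\psi_1$ in $U$, in this order. Given the preceding atoms, Lemma \ref{lens} with $n=K$ determines the distribution function of $s_k$ on $[0,s_0]$ within a factor $1\pm\zeta$. The function $\exp(-A_ks^{m_k(N)})\mathbf 1_{s\leq s_0}$ is nonincreasing. So, within the same factor, the $k$-th integration contributes
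\[w_k(K)\int_0^{s_0}e^{-A_ks^{m_k(N)}}\,d\big(s^{m_k(K)}\big)\ \sim\ w_k(K)\,\Gamma(1+\gamma_k)\,A_k^{-\gamma_k}.\]
Let $M\to\infty$, and then $\eps,s_0\to0$. Since $\sum\gamma_k=K-(N-K)\sigma_K$, the theorem follows.
\end{proof}

\subsection{Two classical greedy algorithms}

At step $k$, OMP selects the atom maximizing $|\ps\psi{e_k}|$, and OLS selects the atom minimizing $\rho_k$. We run them on $d$ and stop as soon as $d\in V_k+\tau B$.

For either algorithm, let $R_J$ now be the set of $x\in\T_J$ on which the first $K$ selected atoms are those of $J$. For almost every dictionary and almost every $x\in\T_J$, no tie occurs until step $K$ is completed or an atom outside $J$ has been selected. These selections are therefore constant near $x$. Dominated convergence in the coordinates $d=x+\tau z$ then gives the formula of Proposition \ref{const}, and \eqref{frac} follows. We call the resulting fractions $\pi_K^{\rm OMP}$ and $\pi_K^{\rm OLS}$.

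\begin{theorem}\label{algos}
As $M\to\infty$,
\[\pi_K^{\rm OMP}\sim\kappa_K(2)\,M^{(N-K)\sigma_K(2)-K},\qquad\pi_K^{\rm OLS}\asymp M^{(N-K)\sigma_K(0)-K}.\]
\end{theorem}

\begin{proof}
OMP minimizes $|P_{V_{k-1}}\psi|^2+|P_{W_k}\psi|^2$, which is \eqref{score} with $p=2$ and $a_k=0$. On a $\delta$-dense dictionary it produces a $\delta$-chain. Lemma \ref{lens} holds for this score, and so does \eqref{close} without the terms in $\eta$. The proof of Theorem \ref{main} applies, with the definition of OMP in place of Theorem \ref{greedy}.

OLS minimizes $t_k(\psi)=|P_{W_k}\psi|/|P_{V_{k-1}^\perp}\psi|$. Let $\psi$ be uniform on the sphere of an $n$-dimensional subspace containing $V_{k-1}$ and $x$. The direction of $P_{V_{k-1}^\perp}\psi$ is then uniform, so
\[\PP(t_k(\psi)\leq t)\asymp t^{n-k},\qquad0<t\leq1.\]
Given $\psi_1,\dots,\psi_K$, the probability that none of the other atoms beats them, taken in this order, is at most $\exp(-cM\sum_kt_k(\psi_k)^{N-k})$. The density \eqref{BP} is bounded, so successive integration gives
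\[\pi_K^{\rm OLS}\leq C\prod_{k=1}^KM^{-\frac{K-k}{N-k}}=CM^{(N-K)\sigma_K(0)-K}.\]

Conversely, fix a small $\eta$ and require, for all $k\leq K$,
\[|P_{V_{k-1}}\psi_k|\leq\eta/4,\qquad|P_{W_k}\psi_k|\leq M^{-1/(N-k)}.\]
Up to signs, these atoms form an $\eta$-chain. So \eqref{BP} is bounded below, and the event has probability at least $c\prod_kM^{-(K-k)/(N-k)}$. On it, $t_k(\psi_j)\geq1/2$ for $k<j\leq K$. Each atom outside $J$ beats or ties some $\psi_k$ with probability $O(1/M)$. Hence OLS selects $J$ with conditional probability bounded below.
\end{proof}

\section{Statistical meaning of the exponents}

We first consider a fixed datum $d\neq0$ and a random dictionary. Run the \emph{score algorithm} on $x=d$: at step $k$, select the atom of least score $S_k$, and orient it so that $\ps{\phi_k}{e_k}\geq0$. Let $s_k\leq s_k'$ be the two smallest scores at that step.

\begin{proposition}\label{run}
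As $M\to\infty$, the following hold.
\begin{itemize}
\item[(i)] For $k\leq N$, the pair $M^{p\beta_k}(s_k,s'_k)$ converges in law to a pair $(Y_k,Y'_k)$ with $0<Y_k<Y_k'$ almost surely.
\item[(ii)] For $k\leq N-1$, the variable $M^{\sigma_k}\rho_k$ is bounded and bounded away from zero in probability.
\item[(iii)] With probability tending to $1$, the selected atoms carry the unique minimal representation of $d$.
\end{itemize}
\end{proposition}

\begin{remark}
The global minimizer is thus typically found with $N$ passes through the dictionary and $N$ strongly convex minimizations in dimension less than $N$.
\end{remark}

\begin{proof}
Argue by induction on $k$. Given the first $k-1$ winners, the other atoms are independent and uniform on the complement of $\bigcup_{j<k}\{S_j\leq s_j\}$. By the induction hypothesis and \eqref{close}, these winners form an $\eta$-chain with $\eta\to0$ in probability. The excluded set has vanishing measure and stays away from $\pm e_k$.

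For the remaining atoms $\phi$, oriented toward $e_k$, consider the points
\[(y,z)=\big(M^{p\beta_k/2}(P_{V_{k-1}}\phi-a_k),\ M^{\beta_k}P_{W_k}\phi\big)\in\RR^{k-1}\times\RR^{N-k}.\]
The rescaling multiplies volumes by $M$, because $(k-1)p\beta_k/2+(N-k)\beta_k=1$. The points therefore converge to a Poisson process of constant intensity $2/\omega_N$. Moreover $M^{p\beta_k}S_k(\phi)=\frac p2|y|^2+|z|^p$, a function with compact sublevel sets. This proves (i).

For $k<N$, the same convergence shows that $M^{\beta_k}b_k$ tends in law to a positive variable. Lemma \ref{chain} then gives (ii). By (i), the inequalities $(1+\eps)s_k<s_k'$ all hold with a probability whose lower limit tends to $1$ as $\eps\to0$. Theorem \ref{greedy}(ii) gives (iii).
\end{proof}

\begin{theorem}\label{tol}
Let $d$ be uniform on $D$ and independent of the random dictionary. Let $M\to\infty$ and $\tau=\tau_M$.
\begin{itemize}
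\item[(i)] If $\tau M^{\sigma_K}\to0$, then $\PP(\val_p(d)\leq K)\to0$.
\item[(ii)] If $\tau\,(M/\log M)^{\sigma_K}\to\infty$, then $\PP(\val_p(d)\leq K)\to1$.
\end{itemize}
In particular, if $\tau=M^{-s}$ with $\sigma_{K-1}<s<\sigma_K$, then $\PP(\val_p(d)=K)\to1$.
\end{theorem}

\begin{proof}
\emph{Assertion (i).} It suffices to treat a fixed $d\neq0$. Let $\phi_1,\phi_2,\dots$ be the output of the score algorithm on $d$. Any solution of $(\mathcal P^p_d)$ is a minimal representation, with signed atoms $\phi_1',\phi_2',\dots$, of a point $x'$ such that $|x'-d|\leq C\tau$. Fix a small $\eps$, and assume that the dictionary is dense enough for Theorem \ref{greedy}.

Suppose that $\phi_j'=\phi_j$ for all $j<k$, where $k\leq K$. Put $h=C\tau/\rho_{k-1}$. By Proposition \ref{run}(ii), $M^{\beta_k}h\to0$ in probability. When $h$ is small, $x'\notin V_{k-1}$, so $\phi_k'$ exists. Both $\phi_k$ and $\phi_k'$ are then close to $e_k$. Theorem \ref{greedy}(i), applied to $x'$, and Lemma \ref{expand}(ii) give
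\[S_k(\phi_k')\leq(1+\eps)s_k+O(h^p).\]
If the right-hand side is less than $s_k'$, then $\phi'_k=\phi_k$. By Proposition \ref{run}(i), this happens for all $k\leq K$ with a probability whose lower limit tends to $1$ as $\eps\to0$. The event does not depend on the solution considered.

Finally, $\rho_K>C\tau$ with probability tending to $1$. In that case $x'\notin V_K$, and the solution has more than $K$ terms.

\emph{Assertion (ii), a uniform bound on coefficients.} A score function at step $k\leq K$ is determined by a triple $(V_{k-1},e_k,a_k)$ with $|a_k|\leq1/2$. These triples admit a $1/M$-net whose cardinality is polynomial in $M$. Put $s=(A\log M/M)^{p\beta_k}$. By the volume computation in Lemma \ref{lens}, each set $\{S_k\leq s\}$ has probability at least $cA\log M/M$.

For $A$ large, a union bound shows that, with probability tending to $1$, every triple of the net has an atom of score at most $s$. Moving the triple by $1/M$ changes that score by $O(M^{-p})$, which is $O(s)$ since $\beta_k\leq1$. Theorem \ref{greedy}(i) now gives $b_k^p\leq Cs$ along every minimal representation. By Lemma \ref{chain}, with probability tending to $1$,
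\begin{equation}\label{unif}
\lambda_{K+1}\leq C\Lambda|x|,\qquad\Lambda=(\log M/M)^{\sigma_K},
\end{equation}
for every $x$ and every minimal representation of $x$ with more than $K$ terms. By density we may also assume $\Phi\leq2|.|^p$.

\emph{Assertion (ii), averaging over the radius.} Fix such a dictionary and a point $u\in\partial D$. Let $F(t)$ be the optimal cost for the datum $u$ at tolerance $t$. The function $F$ is nonincreasing, and subadditivity gives
\[F(t)\leq\Phi(u)\leq F(2t)+Ct^p.\]
All approximants $x$ of $u$ are bounded, since $|x|^p\leq\Phi(x)\leq\Phi(u)$.

Let $T$ be the set of tolerances at which $\val_p(u)>K$. For $t\in T$, \eqref{unif} provides a solution with a non-zero coefficient of size at most $C\Lambda$. Shrinking this coefficient by a small $h$ raises the error by at most $Ch$. Hence $-F'(t)\geq c\Lambda^{p-1}$ for almost every $t\in T$, and therefore
\[\LL^1(T\cap[t,2t])\leq C\Lambda^{1-p}t^p\qquad\text{for all }t>0 .\]
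Write $d=ru$, where $r$ has density $Nr^{N-1}$ on $[0,1]$ and is independent of $u\in\partial D$. By homogeneity, $\val_p(d)>K$ if and only if $\tau/r\in T$. The variable $\tau/r$ has density $N\tau^Nt^{-N-1}$ on $[\tau,\infty)$. Summing over the intervals $[2^j\tau,2^{j+1}\tau]$ bounds the conditional probability of $\val_p(d)>K$ by $C(\Lambda/\tau)^{1-p}$, which tends to $0$.
\end{proof}

\section{How small $p$ must be to match $\ell_0$}\label{secwindow}

We now let $p$ depend on $M$. Define
\[\Theta(c)=\sum_{k=0}^{N-1}e^{-c\,\sigma_k(0)},\qquad\text{where}\quad\sigma_k(0)=\sum_{i=1}^k\frac1{N-i}.\]
This function decreases from $\Theta(0)=N$ to $\Theta(\infty)=1$.

\begin{theorem}\label{window}
Let the dictionary be random. Suppose that $M\to\infty$, $p\to0$ and $p\log M\to c\in[0,\infty]$.
\begin{itemize}
\item[(i)] For each fixed $x\neq0$, $\Phi(x)\to\Theta(c)$ in probability.
\item[(ii)] For $2\leq K\leq N-1$,
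\[\frac{\EE\,\CC^{\,p}_K}{\EE\,\CC_K}\longrightarrow\begin{cases}1&\text{if }K<\Theta(c),\\0&\text{if }K>\Theta(c).\end{cases}\]
\end{itemize}
\end{theorem}

\begin{remark}
As $N\to\infty$, $\Theta(c)/N$ tends to $\int_0^1(1-t)^c\,dt=1/(1+c)$. In this iterated limit the threshold reads $N=K(1+p\log M)$. This is the shape of the bounds in \cite{CS,FPRU}, with both constants equal to $1$.
\end{remark}

\begin{proof}
Since $|x|^p\to1$, we may assume $|x|=1$. The constants below do not depend on $p$.

\emph{Upper bound in (i).} Split the atoms into $N$ groups of nearly equal size, and fix $\eta$ small enough for Lemma \ref{chain}. At step $k$, look in the $k$-th group for a signed atom with $|\phi_k-e_k|\leq\eta$. If $k<N$, require also $b_k\leq(\log M/M)^{1/(N-k)}$. Each atom qualifies with probability at least a constant times $\log M/M$, so all steps succeed with probability tending to $1$. Lemma \ref{chain} gives a representation with
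\[\lambda_{k+1}\leq C(\log M/M)^{\sigma_k(0)},\qquad0\leq k\leq N-1.\]
Its cost is at most $\Theta(c)+o(1)$. As $\Phi(x)\geq1$, this also settles the case $c=\infty$.

\emph{Lower bound in (i), for $c<\infty$.} Almost surely, every minimal representation of $x$ has exactly $N$ terms. Write $\lambda_i=M^{-u_i}$, with $u_1\leq\dots\leq u_N$.

Consider the absolute determinant of any $N$ vectors among $x,\psi_1,\dots,\psi_M$. It is a product of $N-1$ distances, each from an atom to a proper subspace independent of that atom. Each distance is less than $t$ with probability $O(t)$. So there is a constant $L$ such that, with probability tending to $1$, all these determinants exceed $M^{-L}$. Cramer's rule then gives $|u_i|\leq L$.

Fix $\eps>0$. We claim that, with probability tending to $1$, every minimal representation satisfies
\begin{equation}\label{budget}
u_1+\dots+u_k+(N-k)u_{k+1}\leq k+\eps,\qquad0\leq k\leq N-1 .
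\end{equation}
Round each $u_i$ down to a multiple $u_i'$ of $\eps/(2N)$. The point $x$ belongs to the set
\[Z=\sum_{i\leq k}[-M^{-u_i'},M^{-u'_i}]\,\phi_i+\big\{y:|y|\leq NM^{-u'_{k+1}}\big\}.\]
In a Gram--Schmidt basis adapted to $\phi_1,\dots,\phi_k$, this set lies in a box of volume
\[CM^{-u_1'-\dots-u'_k-(N-k)u'_{k+1}}.\]
If \eqref{budget} fails, that volume is at most $CM^{-k-\eps/2}$.

Now fix the indices of the $k$ atoms and the numbers $u'_i$. By rotation invariance, we may compute $\PP(x\in Z)$ with $x$ uniform on the sphere and independent of the atoms. Since $Z$ is convex and contains $0$, the conditional probability is at most $\LL^N(Z)/\alpha(N)$. There are at most $M^k$ choices of indices and boundedly many choices of $u'$. A union bound proves the claim.

The numbers $u_i^*=\sigma_{i-1}(0)$ satisfy \eqref{budget} with equality when $\eps=0$. Put $\Sigma_k=\sum_{i\leq k}(u_i-u_i^*)$. Subtraction gives
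\[(N-k)\Sigma_{k+1}\leq(N-k-1)\Sigma_k+\eps,\]
so $\Sigma_k\leq\eps$ for all $k$, by induction. Let $c_M=p\log M$ and $y_i=e^{-c_Mu_i^*}$, with $y_{N+1}=0$. The $y_i$ decrease from $y_1=1$. Convexity and summation by parts yield
\begin{align*}
\Phi(x)=\sum_ie^{-c_Mu_i}&\geq\sum_iy_i\big(1-c_M(u_i-u_i^*)\big)\\
&=\Theta(c_M)-c_M\sum_{k=1}^N(y_k-y_{k+1})\Sigma_k\ \geq\ \Theta(c_M)-c_M\eps .
\end{align*}
This proves (i).

\emph{Assertion (ii).} Let $J=\{1,\dots,K\}$, and let $x$ be uniform on the unit sphere of $\T_J$. The cost of its representation on $J$ tends to $K$ almost surely. For $j\in J$, let $\Phi_j(x)$ be the least cost without the atom $\psi_j$. Any other representation on independent atoms omits an element of $J$. Hence $x\in R_J$ if and only if the cost on $J$ is at most $\min_{j\in J}\Phi_j(x)$.

By \eqref{BP}, the law of $(x,(\psi_i)_{i\in J\setminus\{j\}})$ is absolutely continuous with respect to that of $K$ independent uniform unit vectors of $\RR^N$. Its density does not depend on $M$, and the atoms outside $J$ are independent of this tuple. So (i) implies $\Phi_j(x)\to\Theta(c)$ in probability for each $j$. The conclusion follows from \eqref{frac}.
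\end{proof}

\section{Illustration: the constant governing the expected sparsity}

Take $K=N-1$. The expected constant of the $\ell_p$ model then has order $M^{\sigma_{N-1}(p)}$, and
\[\sigma_{N-1}(p)=\frac1{N-1}\sum_{j=0}^{N-2}\frac1{1-(1-\frac p2)\frac j{N-1}}\ <\ \int_0^1\frac{dt}{1-(1-\frac p2)t}=\frac{2\log(2/p)}{2-p}.\]
The exponent is thus bounded independently of the dimension, and it tends to this bound as $N\to\infty$. The table lists the exponents of $M$ for the four methods.
\[\begin{array}{l|c|c|c|c}
&\text{OMP}&\ell_{1/2}&\text{OLS}&\ell_0\\ \hline
N=3&1&1.3&1.5&2\\
N=5&1&1.529\ldots&2.083\ldots&4\\
N\to\infty&1&1.848\ldots&\log N+O(1)&N-1
\end{array}\]

For $N=3$ and $K=2$, we have $Q=\pi/2$, and Theorem \ref{algos} gives $\pi_2^{\rm OMP}\sim2/M$. The threshold of Theorem \ref{window} solves $e^{-c/2}+e^{-3c/2}=1$. In three dimensions, $\ell_p$ therefore matches $\ell_0$ when $\lim p\log M$ is below $0.764\ldots$, and retains a vanishing fraction of $\CC_2$ when it is above.

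\section{Conclusion and perspectives}

The $\ell_0$ model draws its gain from using all $K$-tuples of atoms with arbitrary coefficients. On a dense dictionary, the $\ell_p$ model uses only nearly orthogonal tuples with rapidly decreasing coefficients, and it selects them greedily. Part of the redundancy is spent on making the quadratic term of \eqref{score} small. OLS spends all of it on reducing the residual, which is why it performs better.

Several questions remain open.
\begin{itemize}
\item All our limits are taken with $N$ fixed. We have not estimated how large $M$ must be in terms of $N$ and $p$.
\item A power of $\log M$ separates the two assertions of Theorem \ref{tol}, and Theorem \ref{window} leaves out the case $K=\Theta(c)$.
\item Theorem \ref{greedy} holds for every dense dictionary, but the exponents are proved for uniform random atoms. Dictionaries designed for $\ell_p$, or atoms normalized in another norm, may behave differently.
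\end{itemize}

\end{document}
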